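# Sharp Stability of Adversarial Estimation for Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair prediction requires an estimate of what a person's features would have been under another sensitive attribute. Ma, Melnychuk, Frauen and Feuerriegel obtain this estimate from a generative adversarial network (GAN). They show that, for a scalar mediator, a continuously differentiable generator that exactly minimizes the population loss is one of two quantile maps. Trained generators are not exact minimizers, however, and smooth generators can be arbitrarily close to optimal while far from both maps. In this paper, we determine up to constants the worst-case counterfactual error as a function of the optimality gap, for every modulus of continuity of the generator. No monotonicity or invertibility is imposed. For $\alpha$-Hölder generators, the sharp exponent is $\min\{1/2,\ \alpha^2/(1-\alpha+\alpha^2)\}$ against Lipschitz discriminators and $\min\{1/2,\ \alpha^2/(1-\alpha)^2\}$ against unrestricted ones. We also prove a sharp bound for triangular mediators of any dimension and a finite-sample fairness guarantee.

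## 1 Introduction

A prediction is *counterfactually fair* if it would not change under an intervention on a sensitive attribute [2]. Checking this requires the counterfactual values of the *mediators*, that is, the features that the attribute influences.

The *Generative Counterfactual Fairness Network* (GCFN) of Ma et al. [1] generates these values with a GAN and then penalizes predictors that react to them. Its main guarantee [1, Lemma 1] concerns a scalar mediator with a bijective generation mechanism (BGM). It states that an optimal $C^1$ generator is the increasing or the decreasing quantile map between the two groups.

This guarantee says nothing about a generator that is only nearly optimal. The difficulty is that the GCFN generator is an ordinary network. It may fold or shuffle the mediator space in ways that cost almost no loss.

Our **main contributions** are: (1) We bound the counterfactual error of every continuous generator by its optimality gap and prove a matching lower bound for every modulus of continuity (Theorem 1). (2) We extend the guarantee to triangular vector mediators, again sharply (Theorem 2). (3) We show that an empirical version of the GAN attains the minimax rate and yields an end-to-end fairness bound (Theorem 3).

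**Table 1:** Guarantees for generative causal models.

| | Target | Monotone model assumed | Vector-valued | Guarantee |
|---|---|---|---|---|
| Ma et al. [1] | counterfactual | no | no | at an exact optimum |
| Wu et al. [7] | counterfactual | yes | yes | at an exact fit |
| Tamano and Imaizumi [11] | interventional | no | yes | near-minimax rate |
| This paper | counterfactual | no | triangular | sharp bound at every gap |

## 2 Related work

**Identification of counterfactuals:** The two quantile solutions for scalar BGMs come from [3, 4]. For vectors, bijectivity is not enough [5], but triangular monotone or optimal-transport structure restores identification [6, 7, 8]. Chao et al. [9] bound counterfactual error by reconstruction error, assuming an invertible encoder whose output is exactly independent of the parents. We take identification from this literature and study stability.

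**Adversarial estimation:** The discriminator of GCFN goes back to GANITE [10]. Tamano and Imaizumi [11] show that such objectives alone determine only the interventional marginals, and they estimate these at near-minimax rates. Matching the two joint laws exactly makes the two directions of a generator mutually inverse [12]. For the related cycle-consistency loss [13], Moriakov et al. [14] describe the exact solutions and show that automorphisms carry approximate solutions to approximate solutions. These results do not bound the distance from an approximate solution to an exact one.

**Monotone estimators:** If a scalar estimator is monotone, or is rearranged to be so, its error equals a Wasserstein distance; see, e.g., [15]. We use this identity as one step of our proof. Givens et al. [16] estimate the increasing quantile map through conditional distribution functions.

**Research gap:** We know of no earlier bound on counterfactual error in terms of the adversarial gap for generators that need not be monotone or invertible.

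## 3 Problem setup

**Notation:** Vectors carry the maximum norm, $|E|$ is Lebesgue measure, and $\|\cdot\|_1$ is the Lebesgue $L^1$ norm. We write $P\psi=\int\psi\,dP$ and $W_1$ for the Wasserstein-1 distance. The constants $c,C>0$ may change from line to line.

We use the causal model of [1], with covariates $X$, sensitive attribute $A\in\{0,1\}$, mediator $M$, and $A'=1-A$. Let $\pi(x)=\mathbb P(A=1\mid X=x)$. Given $X=x$, let $\mu_x,\nu_x$ be the laws of $M$ in groups $0,1$, with distribution functions $F_0,F_1$. We assume:

- **(A1)** *Overlap:* $\rho\le\pi(x)\le1-\rho$ for some $\rho>0$.
- **(A2)** *Regular mediator:* $\mu_x$ and $\nu_x$ have densities on $[0,1]$ with values in $[1/\kappa,\kappa]$.

The two BGM solutions and their inverses are
$$T_x^+=F_1^{-1}\circ F_0,\qquad T_x^-=F_1^{-1}\circ(1-F_0),\qquad S_x^\pm=(T_x^\pm)^{-1}.$$
Under a BGM, the true counterfactual maps are $T_x^{\sigma(x)}$ and $S_x^{\sigma(x)}$ for an orientation $\sigma(x)\in\{+,-\}$ that the data do not identify [1, Lemma 1(1)].

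**Objective:** A generator is a measurable pair $G=(g,f)$ with values in $[0,1]$. It sets $\hat M_{A'}=g_X(M)$ if $A=0$ and $\hat M_{A'}=f_X(M)$ if $A=1$. We aim to bound
$$\mathcal E_\sigma(G)=\mathbb E\big[\|g_X-T_X^{\sigma(X)}\|_1+\|f_X-S_X^{\sigma(X)}\|_1\big],\qquad \mathcal E(G)=\min_\sigma\mathcal E_\sigma(G).$$
For the true orientation, $\mathbb E|\hat M_{A'}-M_{A'}|\le\kappa\,\mathcal E_\sigma(G)$.

## 4 GCFN away from the optimum

**Overview:** We recall the two steps of GCFN, define the optimality gap, and then state our results.

### 4.1 Step 1: The GAN and its optimality gap

The discriminator sees $X$ and the completed pair $Z$, where $Z=(M,g_X(M))$ if $A=0$ and $Z=(f_X(M),M)$ if $A=1$. It outputs probabilities $D(X,Z)_a$, and the adversarial loss is
$$\mathcal L_{\rm adv}(G,D)=\mathbb E\log D(X,Z)_A .$$
The reconstruction loss of [1] involves only the factual output of the generator, so it plays no role here.

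Let $\mathcal D_\Lambda$ contain the discriminators whose logit is bounded, measurable and $\Lambda$-Lipschitz in $z$. For $\Lambda=\infty$ we drop the Lipschitz condition, as in the analysis of [1]. The *optimality gap* is
$$\Delta_\Lambda(G)=\sup_{D\in\mathcal D_\Lambda}\mathcal L_{\rm adv}(G,D)-\mathbb E\log\mathbb P(A\mid X).$$
It is nonnegative, nondecreasing in $\Lambda$, and zero at the BGM solutions.

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge2t$. Let $\mathcal G_\omega$ contain the generators with $|g_x(m)-g_x(m')|\le\omega(|m-m'|)$ for all $x,m,m'$, and likewise for $f$. Every equicontinuous class lies in some $\mathcal G_\omega$. Define
$$\omega^\sharp(\varepsilon)=\inf_{s>0}\Big\{\omega(\omega(s))+\varepsilon\,\frac{\omega(s)}{s}\Big\}.$$
This function is concave and nondecreasing, and it tends to $0$ as $\varepsilon\to0$.

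### 4.2 Step 2: Counterfactual mediator regularization

The unfairness of a predictor $h$ is $\mathit{CF}(h)=\mathbb E|h(X,M)-h(X,M_{A'})|^2$. GCFN penalizes $\mathcal R_{\rm cm}(h,G)$, the same quantity with $\hat M_{A'}$ in place of $M_{A'}$. We write $\hat{\mathcal R}_{\rm cm}$ for its sample version. The fairness bound in [1, Lemma 2] takes a supremum over all exact population minimizers. We will replace it by a maximum over two trained generators.

### 4.3 Theoretical results

**Theorem 1 (Sharp stability).** *Let $\omega$ be a modulus and $\Lambda\in(0,1]$.*

*(1) Under (A1) and (A2), every $G\in\mathcal G_\omega$ satisfies*
$$\mathcal E_\sigma(G)\le C\Big[\omega^\sharp\big(\Delta_\Lambda(G)/\Lambda\big)+\sqrt{\Delta_\Lambda(G)}\Big],$$
*where $\sigma(x)=+$ if $g_x(1)\ge g_x(0)$ and $\sigma(x)=-$ otherwise. The constant $C$ depends only on $\kappa$ and $\rho$.*

*(2) Let $\pi=1/2$ and let $\mu_x,\nu_x$ be uniform. For every $\Delta>0$ there is a $G\in\mathcal G_\omega$ with $\Delta_\Lambda(G)\le\Delta$ and*
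$$\mathcal E(G)\ge c\min\big\{1,\ \omega^\sharp(\Delta/\Lambda)+\sqrt\Delta\big\},$$
*where $c$ is an absolute constant.*

*Proof.* See Appendices B.2 and B.3.

At gap zero, applying part (1) at each $x$ recovers [1, Lemma 1(2)] under (A1) and (A2), with continuity in place of differentiability. For $L$-Lipschitz generators, the worst-case error is of order $\min\{1,\ L\Delta/\Lambda+\sqrt\Delta\}$, uniformly in $L\ge2$.

**Corollary 1 (Hölder generators).** *Let $\omega(t)=L(t+t^\alpha)$ with $L\ge2$ and $0<\alpha<1$. As $\Delta\to0$, the supremum of $\mathcal E(G)$ over models satisfying (A1) and (A2), and over $G\in\mathcal G_\omega$ with $\Delta_\Lambda(G)\le\Delta$, is of exact order $\Delta^\gamma$, where*
$$\gamma=\min\Big\{\frac12,\frac{\alpha^2}{1-\alpha+\alpha^2}\Big\}\ \text{ for fixed }\Lambda\le1,\qquad \gamma=\min\Big\{\frac12,\frac{\alpha^2}{(1-\alpha)^2}\Big\}\ \text{ for }\Lambda=\infty .$$

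*Proof.* See Appendix B.4.

Thus the rate $\sqrt\Delta$ holds exactly when $\alpha\ge(\sqrt5-1)/2$ in the first case and $\alpha\ge\sqrt2-1$ in the second.

**Remark 1.** Smoothness without a common modulus gives no consistency. In the uniform model, take $g(m)=f(m)=m+\frac12 \bmod 1$ and smooth the jump on an interval of length $s$. These generators are $C^\infty$ and have $\Delta_\infty\le2s$ by fact (F5) below, yet $\mathcal E\to1/2$ as $s\to0$.

Next let $M\in[0,1]^k$. Given $X=x$, let $F_{a,j}(\cdot\mid m_{<j})$ be the distribution function of coordinate $j$ in group $a$, given the earlier coordinates. We replace (A2) by:

- **(A2′)** Each $F_{a,j}(\cdot\mid m_{<j})$ has a density in $[1/\kappa,\kappa]$ and is $\kappa$-Lipschitz in $m_{<j}$.

For $\sigma\in\{+,-\}^k$, the signed Knothe–Rosenblatt map $T^\sigma$ sends $u$ to the point $v$ for which $F_{1,j}(v_j\mid v_{<j})$ equals $F_{0,j}(u_j\mid u_{<j})$ if $\sigma_j=+$, and one minus this value otherwise. These $2^k$ maps are the counterfactuals of causally ordered scalar BGMs with independent noises. We define $\mathcal E$ with them. A generator is *triangular* if the $j$-th outputs of $g_x$ and $f_x$ depend only on the first $j$ inputs.

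**Theorem 2 (Vector mediators).** *Let $\Lambda\in(0,1]$. Under (A1) and (A2′), every triangular generator that is $L$-Lipschitz in $m$ satisfies*
$$\mathcal E(G)\le C(k,L,\kappa,\rho)\sqrt{\Delta_\Lambda(G)/\Lambda}.$$
*For $k\ge2$, $L\ge3$ and every $\Delta>0$, the uniform model has such a generator with $\Delta_\Lambda(G)\le\Delta$ and $\mathcal E(G)\ge c\min\{1,\sqrt{\Delta/\Lambda}\}$.*

*Proof.* See Appendix B.5.

Finally, consider $n$ i.i.d. observations with a scalar mediator, where $X$ has a density in $[1/\kappa,\kappa]$ on $[0,1]^d$. Fix $\beta>0$ and put $\varepsilon_n=n^{-\beta/(2\beta+d)}$. Let $\mathcal H$ be the class of $[0,1]$-valued functions of $(x,m)$ that are $L$-Lipschitz in $m$ and have $\beta$-Hölder norm at most $L$ in $x$. Here the norm uses derivatives up to order $\lceil\beta\rceil-1$.

For a constant sign $\sigma$, let $\mathcal G^\sigma$ be any nonempty countable set of generators with $g,f\in\mathcal H$ and $\sigma\cdot(g_x(1)-g_x(0))\ge0$ for all $x$. Split $[0,1]^d$ into cubic cells of side $b=1/\lceil n^{1/(2\beta+d)}\rceil$. Given a propensity estimate $\hat\pi\in(0,1)$, use the discriminators with logit $\operatorname{logit}\hat\pi(x)+\varepsilon_n\psi(x,u,v)$, where
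$$\psi(x,u,v)=\int_0^v w(x,y)\,dy+|v-\tilde g_x(u)|-|u-\tilde f_x(v)|. \tag{1}$$
Here $(\tilde g,\tilde f)\in\mathcal G^\sigma$, $|w|\le1$, and $w(\cdot,y)$ is a polynomial of degree less than $\beta$ on each cell. Let $\hat G_\sigma\in\mathcal G^\sigma$ solve the empirical minimax problem for $\mathcal L_{\rm adv}$ to within $\eta$. Set
$$B_n=\varepsilon_n+\frac{\eta}{\varepsilon_n}+\inf_{G\in\mathcal G^\sigma}\mathcal E_\sigma(G)+\mathbb E\,\frac1n\sum_{i=1}^n|\hat\pi(X_i)-\pi(X_i)|.$$

**Theorem 3 (End-to-end guarantee).** *Assume (A1), (A2) and $T^\sigma,S^\sigma\in\mathcal H$. Then $\mathbb E\,\mathcal E_\sigma(\hat G_\sigma)\le CB_n$ with $C=C(d,\beta,L,\kappa,\rho)$. If $\sigma$ is the true orientation, then also*
$$\mathbb E\sup_{h\in\mathcal H}\Big[\mathit{CF}(h)-\max_{\pm}\hat{\mathcal R}_{\rm cm}(h,\hat G_\pm)\Big]_+\le CB_n .$$
*For $L,\kappa\ge2$, every estimator has worst-case expected error $\mathcal E_\sigma$ at least $c\varepsilon_n$, even if $\pi=1/2$ is known.*

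*Proof.* See Appendix B.6.

We have $B_n=O(\varepsilon_n)$ if $\eta\le\varepsilon_n^2$, the set $\mathcal G^\sigma$ is an $\varepsilon_n$-net of the admissible generators, and $\pi$ is estimated at rate $\varepsilon_n$. The rate itself is classical. The point is that an adversarial estimator reaches it without a monotonicity constraint.

## 5 Discussion

**Flexibility:** Theorems 1 and 2 require no smoothness in $x$ and no particular architecture or training algorithm. The orientation of a trained scalar generator can be read from its two endpoint values.

**Limitations:** The density bounds in (A2) are not assumed in [1]. Other continuous laws with interval support satisfy them after passing to conditional ranks, but the modulus and the error are then measured in ranks. The vector result needs a known causal order. Theorem 3 covers scalar mediators and the discriminators in (1). We do not study whether gradient methods reach a small gap, and we report no experiments.

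**Broader impact:** A small adversarial loss supports a fairness claim only together with quantitative control of the generator. Theorem 1 says how much continuity is needed.

# Supplementary Materials

## A Mathematical background

**(F1) Transport [17]:** $W_1(P,Q)$ is the supremum of $Q\psi-P\psi$ over 1-Lipschitz $\psi$. If two maps $p,q$ on an interval are monotone in the same direction, then $W_1(p_\#\mu,q_\#\mu)=\int|p-q|\,d\mu$.

**(F2) Jensen's inequality and Hoeffding's lemma:** $\pi t\le\log(1-\pi+\pi e^t)\le\pi t+t^2/8$.

**(F3) Vitali covering [18]:** A family of balls with bounded radii has a countable disjoint subfamily such that each ball meets a selected ball of at least half its radius. It then lies in the fivefold dilate of that ball.

**(F4) Area formula [18]:** For Lipschitz $g$ and measurable $p\ge0$, $\int\sum_{u:g(u)=v}p(u)\,dv=\int p\,|g'|\,du$.

**(F5) Divergences:** If $\pi=1/2$ and the laws $P,Q$ of $Z$ in the two groups do not depend on $x$, then $\Delta_\infty$ is their Jensen–Shannon divergence. It is at most $\mathrm{TV}(P,Q)$ and at most $\frac12\chi^2(Q\|P)$.

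**(F6) Entropy [19]:** Uniformly bounded $L$-Lipschitz functions on $[0,1]$ have sup-norm $\varepsilon$-entropy $O(1/\varepsilon)$. By Dudley's bound, any uniformly bounded class with this entropy satisfies $\mathbb E\sup_F|\sum_{i\le n}\xi_iF(z_i)|\le C\sqrt n$ for independent random signs $\xi_i$.

**(F7) Assouad's lemma [20]:** Let laws be indexed by $\{\pm1\}^N$, with Kullback–Leibler divergence at most $1/2$ between neighbors. Suppose the loss is a sum of $N$ pseudometrics, and the $j$-th separates two parameters by at least $a$ whenever their $j$-th signs differ. Then the minimax risk is at least $Na/4$.

## B Theoretical results

### B.1 What the discriminator detects

Fix $x$ and drop it from the notation. Let $P$ be the law of $(U,g(U))$ with $U\sim\mu$, and $Q$ the law of $(f(V),V)$ with $V\sim\nu$. They live on the graphs
$$\Gamma_g=\{(u,g(u))\},\qquad\Gamma_f=\{(f(v),v)\}.$$
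Let $d_g,d_f$ be the distances to these graphs, and put
$$W=W_1(P,Q),\qquad\chi=Pd_f+Qd_g,\qquad\chi_\infty=P(d_f>0)+Q(d_g>0).$$

For finite $\Lambda$, let $\Delta_{\Lambda,x}$ be the gap conditional on $X=x$. Its supremum may be taken over a countable uniformly dense set of $\Lambda$-Lipschitz logits. Choosing at each $x$ the best of the first $N$ of them and letting $N\to\infty$ gives $\Delta_\Lambda(G)=\mathbb E\Delta_{\Lambda,X}$.

The logit $\operatorname{logit}\pi+\psi$ changes the log-likelihood by $A\psi-\log(1-\pi+\pi e^\psi)$. Moreover, $\mathbb E[(A-\pi)\psi(Z)]=\pi(1-\pi)(Q\psi-P\psi)$. Hence (F1) and (F2) give, for every $\Lambda$-Lipschitz $\psi$,
$$\mathbb E[(A-\pi)\psi(Z)]-\tfrac18\mathbb E\psi(Z)^2\ \le\ \Delta_{\Lambda,x}\ \le\ \tfrac14\Lambda W. \tag{2}$$

**Lemma 1.** *For $\Lambda\le1$,*
$$\chi\le C\Delta_{\Lambda,x}/\Lambda,\qquad W\le C\big(\Delta_{\Lambda,x}/\Lambda+\sqrt{\Delta_{\Lambda,x}}\big).$$
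*Also, $\mathbb E\chi_\infty\le C\Delta_\infty(G)$, with the expectation over $X$. Here $C=C(\rho)$.*

*Proof.* For any finite $\Lambda$, let $\psi=\frac12(\min\{1,\Lambda d_g\}-\min\{1,\Lambda d_f\})$. This function is $\Lambda$-Lipschitz, bounded by $1/2$, nonnegative on $\Gamma_f$ and nonpositive on $\Gamma_g$. Therefore $(A-\pi)\psi(Z)\ge\rho|\psi(Z)|$. Applying (2) to $\rho\psi$ gives
$$\Delta_{\Lambda,x}\ge\tfrac12\rho^2\,\mathbb E|\psi(Z)|\ge\tfrac14\rho^3\big(P\min\{1,\Lambda d_f\}+Q\min\{1,\Lambda d_g\}\big).$$
For $\Lambda\le1$, the bracket equals $\Lambda\chi$. Averaging over $X$ and letting $\Lambda\to\infty$ gives the bound on $\chi_\infty$.

Now apply (2) to $t\psi$, where $0<t\le\Lambda$ and $\psi$ is 1-Lipschitz with $|\psi|\le1$. This yields $\frac\rho2W\le\Delta_{\Lambda,x}/t+t/8$. Take $t=\min\{\Lambda,\sqrt{\Delta_{\Lambda,x}}\}$, or let $t\to0$ if the gap is zero. ∎

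### B.2 Proof of Theorem 1(1)

We measure the failure of monotonicity by an area, and show that this area is mostly covered by squares in which the two graphs separate.

Put $\theta=1/(32\kappa^2)$ and $K=\theta^{-2}$. Around each $z\in\Gamma_g$ place the open square of radius $Kd_f(z)$. Around each $z\in\Gamma_f$ place the open square of radius $Kd_g(z)$. Let $\mathcal N$ be the part of $[0,1]^2$ that they cover.

**Lemma 2 (Rigidity).** *For continuous $g,f$ and $\sigma$ as in Theorem 1,*
$$\|g-T^\sigma\|_1+\|f-S^\sigma\|_1\le C(\kappa)\,(|\mathcal N|+W).$$

*Proof.* The set $V_u=g([0,u])\cap g([u,1])$ is an interval containing $g(u)$. Define
$$H_g=\{(u,v):v\in V_u\}\setminus\Gamma_g,\qquad\text{so that}\quad|H_g|=\int_0^1|V_u|\,du .$$
The horizontal section of $H_g$ at height $v$ is a disjoint union of open intervals whose endpoints solve $g(u)=v$. We call them *chords* and write $I(z)$ for the chord through $z\in H_g$. Exchanging the coordinates defines $H_f$ and its vertical chords $J(z)$.

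Let $\sigma'=+$ if $f(1)\ge f(0)$ and $\sigma'=-$ otherwise. Put
$$H=|H_g|+|H_f|,\qquad e=\|g-T^\sigma\|_1+\|f-S^{\sigma'}\|_1.$$

*(i) The area controls the error.* Suppose $g(0)\le g(1)$; the other case follows by reflection. Let $g^\uparrow(u)=\min\{g(1),\max_{[0,u]}g\}$, which is nondecreasing. This value lies between $g(0)$ and $\max_{[0,u]}g$. It also either equals $g(1)$ or lies between $g(u)$ and $g(1)$. Hence $g^\uparrow(u)\in V_u$ and $\|g-g^\uparrow\|_1\le|H_g|$. By (F1),
$$\int|g^\uparrow-T^+|\,d\mu=W_1(g^\uparrow_\#\mu,\nu)\le\kappa|H_g|+W.$$
Treating $f$ in the same way, we obtain
$$e\le2\kappa^2H+2\kappa W. \tag{3}$$

*(ii) Long chords.* Let $\ell_g(u)$ be the supremum of the lengths of the chords containing $u$, or $0$ if there are none. Define $\ell_f$ similarly. By (A2), $T^\sigma$ is monotone with slope at least $\kappa^{-2}$ in absolute value. If $I$ is a chord at height $v$, then $v\in V_u$ for all $u\in I$, so
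$$\frac{|I|^2}{4\kappa^2}\le\int_I|T^\sigma-v|\,du\le\int_I\big(|T^\sigma-g|+|V_u|\big)\,du .$$
Apply (F3) to the chords at all heights to select disjoint intervals $I_i$. Then $\ell_g\le\sum_i2|I_i|\mathbf 1_{5I_i}$, so $\int\ell_g\le10\sum_i|I_i|^2$. Adding the bound for $f$ and using (3),
$$\int\ell_g+\int\ell_f\le40\kappa^2(H+e)\le120\kappa^4H+80\kappa^3W. \tag{4}$$

*(iii) Covering the area.* Call $z=(u,v)\in H_g$ *$g$-central* if $u$ is at distance at least $\theta|I(z)|$ from both ends of $I(z)$. By Fubini's theorem, the other points of $H_g$ have area $2\theta|H_g|$. Define $f$-central points likewise. With $\inf\emptyset=\infty$, let
$$a_f(z)=\inf\{|v-v'|:f(v')=u\},\qquad a_g(z)=\inf\{|u-u'|:g(u')=v\}.$$
We claim that
$$z\text{ is }g\text{-central and }z\notin\mathcal N\quad\Longrightarrow\quad a_f(z)<\theta^2|I(z)|. \tag{5}$$

Suppose instead that $a_f(z)\ge r:=\theta^2|I(z)|$. By continuity, $f(v')-u$ has a constant sign for $|v'-v|<r$. Let $u_0$ be the left end of $I(z)$ if this sign is positive, and the right end otherwise. Put $z_0=(u_0,v)\in\Gamma_g$. Every point $(f(v'),v')$ then has $|v'-v|\ge r$ or $|f(v')-u_0|\ge\theta|I(z)|\ge r$. So $d_f(z_0)\ge r$, while $|z-z_0|<|I(z)|=Kr$. This puts $z$ in $\mathcal N$ and proves (5). The symmetric statement holds for $f$-central points.

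No point outside $\mathcal N$ is both $g$-central and $f$-central. Such a point would satisfy
$$\theta|J|\le a_f<\theta^2|I|\qquad\text{and}\qquad\theta|I|\le a_g<\theta^2|J|,$$
which is impossible.

Now let $z$ be $g$-central and outside $\mathcal N\cup H_f\cup\Gamma_f$. By (5), the set $f^{-1}(u)$ is nonempty and comes within $\theta^2\ell_g(u)$ of $v$. As $z\notin H_f\cup\Gamma_f$, it lies entirely on one side of $v$. Hence $v$ is within $\theta^2\ell_g(u)$ above its maximum or below its minimum. These points have area at most $2\theta^2\int\ell_g$. Since $\Gamma_f$ is null,
$$|H_g|\le|\mathcal N|+2\theta|H_g|+2\theta|H_f|+2\theta^2\int\ell_g .$$
Add the symmetric inequality and insert (4):
$$H\le2|\mathcal N|+(4\theta+240\theta^2\kappa^4)H+160\theta^2\kappa^3W.$$
The coefficient of $H$ on the right is below $3/8$, so $H\le4|\mathcal N|+W$. By (3), $e\le C(|\mathcal N|+W)$.

*(iv) Matching the orientations.* If $\sigma'=\sigma$, we are done. Otherwise, let $\Pi^\pm$ be the law of $(U,T^\pm(U))$. The $2\kappa$-Lipschitz function $|F_0(u)-F_1(v)|$ has mean $0$ under $\Pi^+$ and $1/2$ under $\Pi^-$. Thus
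$$1/(4\kappa)\le W_1(\Pi^+,\Pi^-)\le W+\kappa e,$$
and so $\|f-S^\sigma\|_1\le1\le4\kappa(W+\kappa e)$. ∎

**Lemma 3 (Packing).** *If $g$ and $f$ have modulus $\omega$, then $|\mathcal N|\le C(\kappa)\,\omega^\sharp(\chi)$.*

*Proof.* Fix $s>0$. By symmetry, it suffices to treat the squares centered on $\Gamma_g$.

A point $(u,v)\in[0,1]^2$ in a square whose center has $d_f\le2\omega(s)$ satisfies
$$|v-g(u)|\le2K\omega(s)+\omega(2K\omega(s))\le4K\omega(\omega(s)).$$
These squares therefore cover area at most $8K\omega(\omega(s))$.

From the remaining squares, (F3) selects disjoint ones with centers $z_i=(u_i,g(u_i))$. With $d_i=d_f(z_i)$, the remaining squares cover area at most $100K^2\sum_id_i^2$. Define $t_i\in(s,1/4]$ by $\omega(t_i)=d_i/2$.

The piece of $\Gamma_g$ over $|u-u_i|\le t_i$ stays within $d_i/2$ of $z_i$. It thus lies in the $i$-th square, at distance at least $d_i/2$ from $\Gamma_f$. Its $P$-mass is at least $t_i/\kappa$. Summing over the disjoint squares,
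$$\sum_it_id_i\le2\kappa\chi,\qquad\sum_it_i\le\kappa\chi_\infty. \tag{6}$$
Concavity gives $d_i=2\omega(t_i)\le2t_i\omega(s)/s$. Hence $\sum_id_i^2\le4\kappa\chi\,\omega(s)/s$. Take the infimum over $s$. ∎

Concavity also gives $\omega^\sharp(C\varepsilon)\le C\omega^\sharp(\varepsilon)$ for $C\ge1$. Lemmas 1–3 therefore prove Theorem 1(1) at each $x$. Averaging over $X$ with Jensen's inequality completes the proof. ∎

### B.3 Proof of Theorem 1(2)

Here $T^+=\mathrm{id}$ and $T^-=1-\mathrm{id}$. Put $\varepsilon=\Delta/\Lambda$. We give two constructions, both independent of $x$. The one with the larger error proves the claim.

*(i) A tilt.* For $t\le1/2$, let $g(u)=u+t\min\{u,1-u\}$ and $f=g^{-1}$. Both maps are 2-Lipschitz and at $L^1$ distance $t/4$ from the identity. Thus $\mathcal E\ge t/4$ and $W\le t/2$. Also, $dQ/dP=1\pm t$. By (2) and (F5),
$$\Delta_\Lambda\le\Lambda t,\qquad\Delta_\Lambda\le\Delta_\infty\le t^2.$$
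Choosing $t=\min\{1/2,\max\{\varepsilon,\sqrt\Delta\}\}$ gives gap at most $\Delta$ and error at least $c\min\{1,\varepsilon+\sqrt\Delta\}$.

*(ii) A shuffle.* It remains to obtain error $c\min\{1,\omega^\sharp(\varepsilon)\}$. Let $R(s)=\omega(\omega(s))/\omega(s)$, so that $2\le R(s)\le\omega(s)/s$. The function $sR(s)$ increases continuously from $0$ to $\infty$. Choose $s_0$ with $s_0R(s_0)=\varepsilon$. Then
$$\omega^\sharp(\varepsilon)\le2\omega(\omega(s_0))=2\varepsilon\,\omega(s_0)/s_0 .$$
If $\omega(s_0)<64s_0$, the tilt suffices. Otherwise take the largest $s\le s_0$ with $\delta:=\omega(\omega(s))\le1$, and write $R=R(s)$. Then
$$\delta\ge\min\{1,\omega^\sharp(\varepsilon)/2\},\qquad\omega(s)\ge64s,\qquad sR\le\varepsilon.$$
Set $N=\max\{1,\lfloor R/64\rfloor\}\in[R/128,R/2]$. Choose an integer $n_0$ with $\lambda=1/n_0\in[\omega(s)/32,\omega(s)/16]$, and put $\ell=\lambda/(2N)$. These choices give
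$$\ell\ge s,\qquad\delta/4096\le N\lambda\le\delta/32 .$$

*Construction.* Divide $[0,1]$ into blocks $0,\dots,n_0-1$ of length $\lambda$, and each block into $2N$ slots of length $\ell$. Let $\tau$ be the cyclic permutation of block indices that runs up through the even indices and down through the odd ones:
$$0\to2\to4\to\cdots\to5\to3\to1\to0.$$
It moves each index by at most $2$. Extend $t\mapsto\tau^t(i)$ from integer to real $t$ by linear interpolation. The extension is 2-Lipschitz.

Let $\zeta$ be the following continuous $\lambda$-periodic function with $\zeta(0)=0$. In each of the first $N$ slots, it rises by $1$ along an initial linear ramp of length $s$ and is then constant. In each of the last $N$ slots, it falls by $1$ in the same way. For $u$ in block $i$, define
$$g(u)=u+\lambda\big(\tau^{\zeta(u)}(i)-i\big),\qquad f(u)=u+\lambda\big(\tau^{-\zeta(u)}(i)-i\big).$$
Both maps take values in $[0,1]$. They are continuous because $\zeta$ vanishes at the ends of each block.

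*Modulus.* Over a distance $t$, the function $\zeta$ changes by at most $m(t)=\min\{t/s,\ 1+t/\ell,\ N\}$. The displacements $g-\mathrm{id}$ and $f-\mathrm{id}$ change by at most $2\lambda m(t)$ within a block. They vanish at block ends, so they change by at most $4\lambda m(t)$ in general. Since $t\le\omega(t)/2$, it suffices to check that $8\lambda m(t)\le\omega(t)$:

- For $t\le s$, we have $8\lambda t/s\le\omega(s)t/s\le\omega(t)$.
- For $t\ge\omega(s)$, we have $8\lambda N\le\delta\le\omega(t)$.
- For $s\le t\le\omega(s)$, we have $\omega(t)\ge\max\{\omega(s),Rt\}$. If $N=1$, then $8\lambda N\le\omega(s)$. Otherwise $N\le R/64$, and $8\lambda(1+t/\ell)=8\lambda+16Nt\le\omega(s)/2+Rt/4\le\omega(t)$.

*Gap.* On each slot, replace $\zeta$ by its integer value at the right end of that slot. The resulting maps $g^0,f^0$ translate slots and preserve their positions within blocks. They are measure preserving and mutually inverse almost everywhere, so they induce the same pair law.

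They differ from $g,f$ by at most $2\lambda$, and only on the ramps, whose total length is $2Ns/\lambda$. Thus $W\le8Ns\le4\varepsilon$. By (2) and (F5),
$$\Delta_\Lambda\le\Delta,\qquad\Delta_\infty\le4Ns/\lambda. \tag{7}$$

*Error.* In the blocks $2N\le i\le n_0-1-2N$, we have $|g(u)-u|=2\lambda\zeta(u)$. These blocks fill at least $7/8$ of $[0,1]$, and $\zeta$ has mean $N/2$. Hence $\|g-\mathrm{id}\|_1\ge\frac78N\lambda\ge c\delta$. Also, $\|g-(1-\mathrm{id})\|_1\ge\frac12-2N\lambda\ge\frac7{16}$. So $\mathcal E\ge c\delta$. ∎

### B.4 Proof of Corollary 1

For small $s$, the expression defining $\omega^\sharp(\varepsilon)$ is of order $s^{\alpha^2}+\varepsilon s^{\alpha-1}$. Its infimum is of order $\varepsilon^{\alpha^2/(1-\alpha+\alpha^2)}$. Theorem 1 now gives the first exponent.

Let $\Lambda=\infty$, and first suppose $\alpha\le1/2$. In the proof of Lemma 3, $d_i^2\le Ct_i^{2\alpha}\le Ct_is^{2\alpha-1}$. By (6), for all $s\le1$,
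$$|\mathcal N|\le C\big(s^{\alpha^2}+\chi_\infty s^{2\alpha-1}\big).$$
Average over $X$ and use Lemmas 1 and 2 together with $\Delta_1\le\Delta_\infty\le\Delta\le1$. The choice $s=\Delta^{1/(1-\alpha)^2}$ gives
$$\mathcal E\le C\big(\Delta^{\alpha^2/(1-\alpha)^2}+\sqrt\Delta\big).$$
For $\alpha>1/2$, the class lies in a $\frac12$-Hölder class, so $\mathcal E\le C\sqrt\Delta$.

For the lower bound, the tilt gives error $c\sqrt\Delta$. The shuffle with small $s$ has error at least $cs^{\alpha^2}$, and its gap is at most $Cs^{(1-\alpha)^2}$ by (7). ∎

### B.5 Proof of Theorem 2

For scalar maps, write $\mathrm{cyc}=\|f\circ g-\mathrm{id}\|_1+\|g\circ f-\mathrm{id}\|_1$.

**Lemma 4.** *Assume (A2). Let $g,f$ be $L$-Lipschitz with $g(0)\le g(1)$, and let $r(y)=F_0(f(y))-F_1(y)$. Then, with $C=C(L,\kappa)$ and for every bounded measurable $w$,*
$$\|g-T^+\|_1+\|f-S^+\|_1\le2\kappa\|r\|_1+C\,\mathrm{cyc}, \tag{8}$$
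$$\int_0^1w(y)\big[1-F_1(y)-\mu(g>y)\big]dy\ge\int_0^1wr\,dy-C\|w\|_\infty\,\mathrm{cyc}. \tag{9}$$

*Proof.* We may take $L\ge1$. Let $\Sigma$ be the set of $(u,v)$ at which exactly one of $g(u)>v$ and $u>f(v)$ holds. We first show that $|\Sigma|\le C\,\mathrm{cyc}$.

For $g(0)<v<g(1)$, the section of $\Sigma$ at height $v$ lies in the convex hull of $g^{-1}(v)\cup\{f(v)\}$. Its length is thus at most $\sum_{g(u)=v}|u-f(g(u))|$. By (F4), these sections contribute at most $L\,\mathrm{cyc}$.

Let $t$ be the larger of the sup norms of $f\circ g-\mathrm{id}$ and $g\circ f-\mathrm{id}$. Both functions are $2L^2$-Lipschitz, so $t^2\le4L^2\mathrm{cyc}$. We claim that $1-g(1)\le3Lt$.

This is clear if $g(1)\ge g(f(1))$. Otherwise some $u'\le f(1)$ has $g(u')=g(1)$. Applying $f$ gives $1-u'\le2t$. Hence $1-f(1)\le2t$, and $g(1)\ge g(f(1))-2Lt\ge1-3Lt$.

For $v\ge g(1)$, it follows that $f(v)\ge1-4L^2t$. If $g(u)>v$, then $u\ge f(g(u))-t\ge1-5L^2t$. So these sections lie in $[1-5L^2t,1]$ and contribute at most $15L^3t^2\le C\,\mathrm{cyc}$. Reflecting both coordinates handles $v\le g(0)$.

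Now $r=F_0\circ f-F_0\circ S^+$, so $\|f-S^+\|_1\le\kappa\|r\|_1$. Since $\{T^+(u)>v\}=\{u>S^+(v)\}$, we also have $\|g-T^+\|_1\le|\Sigma|+\|f-S^+\|_1$. This proves (8). Finally, $\mu(g>y)$ differs from $1-F_0(f(y))$ by at most $\kappa$ times the length of the section of $\Sigma$ at $y$. This proves (9). ∎

*Upper bound.* Fix $x$ and any $\delta>0$ with $\delta^2\ge\Delta_{\Lambda,x}/\Lambda$. We show that the error at $x$ is at most $C\delta$; Jensen's inequality then gives the theorem. The error never exceeds $2$, so we may assume that $\delta$ is small.

Lemma 1 holds in any dimension and gives $W\le C\delta$. The Lipschitz function $|u-f(v)|$ vanishes on $\Gamma_f$, and $|v-g(u)|$ vanishes on $\Gamma_g$. Hence
$$\|f\circ g-\mathrm{id}\|_1+\|g\circ f-\mathrm{id}\|_1\le C\delta. \tag{10}$$
By Lipschitz continuity, $\|f\circ g-\mathrm{id}\|_\infty\le1/4$ for small $\delta$. Triangularity then forces $g_j(u_{<j},1)\ne g_j(u_{<j},0)$. The difference therefore has a sign $\sigma_j$ that does not depend on $u_{<j}$. After reflecting the coordinates $v_j$ with $\sigma_j=-$, all signs are positive. Write $T,S$ for the corresponding solution.

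Fix $j$. For $z=(u,v)$, apply Lemma 4 to the maps $g_j(u_{<j},\cdot)$ and $f_j(v_{<j},\cdot)$, with the laws $F_{0,j}(\cdot\mid u_{<j})$ and $F_{1,j}(\cdot\mid v_{<j})$. Denote its quantities by $\mathrm{cyc}_z$, $r_z$ and $T_z$.

By (10) and triangularity, the first summand of $\mathrm{cyc}_z$ has $P$-mean at most $C\delta$, and the second has $Q$-mean at most $C\delta$. The second is $C$-Lipschitz in $z$, and $W\le C\delta$. Thus $P\,\mathrm{cyc}_z\le C\delta$.

Let $w_z$ be $r_z$ clipped to $[-\delta,\delta]$, and define
$$\psi(z)=\int_0^1w_z(y)\big[\mathbf 1\{v_j>y\}-1+F_{1,j}(y\mid v_{<j})\big]dy .$$
This function is $C$-Lipschitz and bounded by $\delta$. Under $Q$, the vector $u_{<j}$ is a function of $v_{<j}$, so conditioning on $v_{<j}$ gives $Q\psi=0$. Under $P$, condition on $u_{<j}$ and apply (9) with $w_zr_z\ge\delta(|r_z|-\delta)$. This gives
$$Q\psi-P\psi\ge\delta\,P\|r_z\|_1-C\delta^2.$$
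On the other hand, (2) applied to $\Lambda\psi/C$ gives $Q\psi-P\psi\le C\delta^2$. Hence $P\|r_z\|_1\le C\delta$. By (8),
$$P\|g_j(u_{<j},\cdot)-T_z\|_1\le C\delta .$$

The map $T_z$ is $\kappa^2$-Lipschitz in $v_{<j}$, and it equals $T_j(u_{<j},\cdot)$ when $v_{<j}=T_{<j}(u)$. Therefore
$$\|g_j-T_j\|_1\le C\delta+C\|g_{<j}-T_{<j}\|_1 .$$
Induction on $j$ gives $\|g-T\|_1\le C\delta$. Finally, $\int|f-S|\,d\nu=\int|f\circ T-\mathrm{id}|\,d\mu\le C\delta$ by (10) and the Lipschitz continuity of $f$.

*Lower bound.* Let $\delta=\min\{1/2,\sqrt{\Delta/\Lambda}\}$. Let $g$ change only the second coordinate, by
$$g_2(u)=u_2+\delta\sin(u_1/\delta)\min\{u_2,1-u_2\},$$
and let $f=g^{-1}$. Both maps are triangular and 3-Lipschitz. For 1-Lipschitz $\psi$ with $|\psi|\le1$, a change of variables and an integration by parts in $u_1$ give
$$Q\psi-P\psi=\int\psi(u,g(u))\,\delta\sin(u_1/\delta)\operatorname{sign}(\tfrac12-u_2)\,du\le4\delta^2.$$
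By (2), $\Delta_\Lambda\le\Lambda\delta^2\le\Delta$. However, $g$ is at distance at least $c\delta$ from the identity and at least $3/8$ from every other $T^\sigma$. ∎

### B.6 Proof of Theorem 3

For $\psi$ as in (1), let $J(G,\psi)=\mathbb E[(A-\pi(X))\psi(X,Z)]$ and $J(G)=\sup_\psi J(G,\psi)$. Let $\hat J$ be the sample version with $\hat\pi$ in place of $\pi$.

On each cell we use Lagrange interpolation in $x$ of degree $\lceil\beta\rceil-1$, at a rescaled copy of a fixed unisolvent set. By Taylor's theorem, it has uniform error at most $Cb^\beta\le C\varepsilon_n$ on $\mathcal H$.

*(i) The population objective.* We show that, for $G\in\mathcal G^\sigma$,
$$c\,\mathcal E_\sigma(G)-C\varepsilon_n\le J(G)\le C\,\mathcal E_\sigma(G). \tag{11}$$
The upper bound holds because each $\psi$ is $C$-Lipschitz in $z$ and $\mathbb EW\le\kappa\,\mathcal E_\sigma$.

For the lower bound, we may take $\sigma=+$. Indeed, reflecting $v$ preserves the form (1) up to adding a function of $x$, which does not affect $J$. The choice $w=0$ and $(\tilde g,\tilde f)=(g,f)$ gives $J(G)\ge c\,\mathbb E\,\mathrm{cyc}_X$.

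Next keep $(\tilde g,\tilde f)=(g,f)$, and let $q$ be the interpolant of $f-S^+$. On each cell $B$, put $w(x,y)=q(x,y)/\sup_B|q(\cdot,y)|$, with $0/0=0$. The residual $r$ of Lemma 4 equals $f-S^+$ times a factor in $[1/\kappa,\kappa]$. Hence $wr\ge wq/\kappa-C\varepsilon_n$, where $wq\ge0$. Equivalence of norms on polynomials gives $\int_Bwq\,dx\ge c\int_B|q|\,dx$. By (9),
$$J(G)\ge c\,\mathbb E\|r_X\|_1-C\varepsilon_n-C\,\mathbb E\,\mathrm{cyc}_X .$$
Together with (8), this proves (11).

*(ii) The sampling error.* Since $|\psi|\le2$, replacing $\hat\pi$ by $\pi$ costs at most $\frac2n\sum_i|\hat\pi-\pi|(X_i)$.

Replace $g,f,\tilde g,\tilde f$ by their interpolants, clipped to $[0,1]$. All these maps are $C$-Lipschitz in $m$, so $(A-\pi)\psi(X,Z)$ changes by at most $C\varepsilon_n$. The term $\int_0^vw\,dy$ already equals its interpolant.

On one cell, the resulting integrand is determined by boundedly many bounded Lipschitz functions on $[0,1]$, namely the sections at the interpolation nodes. It depends on them in a Lipschitz way in the sup norm. The class therefore has entropy $O(1/\varepsilon)$.

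Let $n_B$ be the number of observations in cell $B$. Symmetrization and (F6) bound the expected uniform deviation by
$$\frac Cn\sum_B\mathbb E\sqrt{n_B}\le C\sqrt{b^{-d}/n}\le C\varepsilon_n .$$
Hence $\mathbb E\sup_G|\hat J(G)-J(G)|\le CB_n$. The same argument, with $h$ also interpolated, gives
$$\mathbb E\sup_{h\in\mathcal H,\ G\in\mathcal G^\sigma}|\hat{\mathcal R}_{\rm cm}(h,G)-\mathcal R_{\rm cm}(h,G)|\le C\varepsilon_n. \tag{12}$$

*(iii) The upper bounds.* By (F2), the maximized empirical loss equals $\varepsilon_n\hat J(G)$ plus a term independent of $G$, up to an error in $[-\varepsilon_n^2/2,0]$. Therefore
$$\hat J(\hat G_\sigma)\le\inf_G\hat J(G)+\varepsilon_n/2+\eta/\varepsilon_n.$$
Step (ii) and (11) now give $\mathbb E\,\mathcal E_\sigma(\hat G_\sigma)\le CB_n$.

If $\sigma$ is the true orientation, then $|\mathit{CF}(h)-\mathcal R_{\rm cm}(h,G)|\le2L\kappa\,\mathcal E_\sigma(G)$, because $h$ is $[0,1]$-valued and $L$-Lipschitz in $m$. Together with (12), this proves the fairness bound.

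*(iv) The lower bound.* By reflection, take $\sigma=+$. Let $\pi=1/2$, let $X$ and $\mu_x$ be uniform, and let $\nu_x$ have distribution function
$$S_x^+(m)=m+\vartheta(x)\,m(1-m),\qquad\vartheta(x)=c_0b^\beta\sum_B\xi_B\,\phi\big((x-x_B)/b\big).$$
Here $\xi_B\in\{\pm1\}$, $x_B$ is the lower corner of cell $B$, and $\phi$ is a nonzero smooth bump supported inside the unit cube.

For small $c_0$, the function $\vartheta$ has small Hölder norm. The inverse of $m\mapsto m+\vartheta m(1-m)$ is jointly smooth in its argument and in $\vartheta\in[-\frac12,\frac12]$. So (A2) holds and $T^+,S^+\in\mathcal H$.

Changing one sign costs Kullback–Leibler divergence at most $Cnc_0^2b^{2\beta+d}\le1/2$. It changes $S^+$ by at least $cb^{\beta+d}$ in $L^1(B\times[0,1])$. With $b^{-d}$ cells, (F7) gives risk at least $cb^\beta\ge c\varepsilon_n$. ∎
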